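# Paying the Price of Decentralization in Time: Reward Rules for Block Building on Metric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several builders contribute to a block, each chooses its location for its own benefit. Öz et al. showed that, under equal fee splitting, this can cost almost half of the transaction value that a central planner would cover. We show that, when latencies come from a metric, a protocol that never observes locations can recover the entire loss in exchange for a round that is longer by a constant factor.

For a fixed number of builders, steady traffic and deterministic latencies, we give a fee-pooling rule under which every pure Nash equilibrium with rounds of duration $5\Delta$ covers as large a share of value as the planner does with rounds of duration $\Delta$. Larger constants handle traffic of bounded unevenness and sufficiently small random delays. With open entry and deterministic latencies, an auction matches the planner's welfare net of operating costs with factor $2$ for steady traffic and factor $3$ for arbitrary traffic.

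The factor $3$ is sharp when sources may lie outside the builder regions. Below it, no location-blind mechanism that always has a pure equilibrium guarantees any positive fraction of the planner's net welfare.

## 1 Introduction

Multi-proposer protocols let several builders add transactions to the same block, so that no single party controls inclusion. A user benefits only if some builder is close enough to hear from that user before the deadline. The protocol, however, can neither dictate nor easily verify where its builders run.

Öz et al. [1] modeled this problem as a stochastic coverage game. When fees are split equally among the builders that include a transaction, builders crowd around valuable sources and the Price of Anarchy (PoA) approaches $2$. They call this loss the *price of decentralization*. They identify round duration, builder participation and reward sharing as the designer's levers, and leave open what these levers can achieve.

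The question behind their work is whether incentives alone can place builders as well as a planner can. A longer round does not suffice under equal splitting, because their worst-case instance can be realized at every round duration. A better reward rule does not suffice at the planner's own round duration, as we show in Section 5.

In this paper, we show that the two levers suffice together when latencies obey the triangle inequality. We let the protocol use rounds $c$ times as long as the planner's, and call $c$ the *stretch*. We then ask that every pure equilibrium do at least as well as the planner, with no multiplicative or additive loss. The stretch we need does not depend on the number of builders, the size of the network or the values of the sources. Our contributions are the following.

- **A fixed builder set** (Section 3). Builders share a pool that receives half of a fee if the transaction is included, and the other half if it also arrives promptly. Stretch $5$ suffices for steady traffic and deterministic latencies, and this is tight for the rule. We give an explicit stretch for traffic of bounded unevenness with small random delays. Rules that only count inclusions fail at every stretch.
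- **Open entry** (Section 4). Builders bid for seats by offering to be paid for a shorter part of the round. With deterministic latencies, stretch $2$ suffices for steady traffic and stretch $3$ for arbitrary traffic. If operating costs are equal, builders also earn equal revenues and occupy distinct regions.
- **Limits** (Section 5). We prove lower bounds for all location-blind mechanisms that always have a pure equilibrium. They need no complexity assumption, but they use sources outside the builder regions.

For deterministic metric latencies, the bounds are as follows.

| Builder set | Traffic | Sufficient stretch | Necessary stretch |
|---|---|---|---|
| Fixed, $K\ge2$ builders | Steady | $5$ | $1+2(1-1/K)^K$ |
| Open entry | Steady | $2$ | $1+2/e\approx1.74$ |
| Open entry | Arbitrary | $3$ | $3$ |

### 1.1 Related work

**Geography of block building.** Our starting point is [1]. Yang et al. [2] study co-location incentives in Ethereum. Babel, Milionis and Xue [3] show that the time needed to reach a quorum can drive the locations of concurrent proposers. Moallemi et al. [4] relate the equilibria of two competing proposers to a two-median problem. These papers analyze given incentives, whereas we design them. Sharing fees among all proposers was studied by Garimidi, Heimbach and Roughgarden [5].

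**Coverage games.** The factor $2$ goes back to Vetta [6]. Gairing [7] improved it to $e/(e-1)$ in covering games by changing the sharing rule. Neither bound uses geometry. Comparing an equilibrium with a handicapped optimum follows Roughgarden and Tardos [8]. We know of no earlier reward rule for the builder game that removes the loss at a constant stretch.

**Facility location.** Our proofs borrow several ideas from approximation algorithms.

- Section 3 adapts the swap analysis for $k$-median of Arya et al. [9], in the form given by Gupta and Tangwongsan [10]. Local search with penalties appears in [11], and local search on a modified objective in [12, 13]. The new step is a two-scale objective that loses no factor on the value the planner leaves uncovered.
- Our auction is a form of franchise bidding [14]. For steady traffic, its equilibria reproduce the greedy algorithm of Jain, Mahdian and Saberi [15], and we use their dual-fitting argument.
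- For arbitrary traffic, we combine the expanded balls of Charikar et al. [16] with Plesník's ordering by radius [17]. Bajpai et al. [18] give centralized LP-based algorithms for the related problem with a fixed number of centers.
- Our lower bounds use the geometry of classical hardness instances [19, 20], together with an indistinguishability argument for equilibria.

## 2 Model

### 2.1 Sources, regions, and latencies

We use the model of [1] and add a metric. There are finite sets $\mathcal R$ of builder regions and $\mathcal I$ of sources. Both lie in a metric space with distance $d$, measured in units of time. A source may or may not be located in a builder region.

The latency from source $I$ to a builder in region $i$ is a random variable $D_{I\to i}\ge d(I,i)$. Latencies are independent across builders and independent of values and emission times. They are *deterministic* if $D_{I\to i}=d(I,i)$.

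In a round of duration $T$, source $I$ emits transactions of expected total value $\Lambda_I>0$. This value is spread over the relative time $t/T\in[0,1]$ with density $\rho_I$. As in the slot-duration experiments of [1], $\Lambda_I$ stays fixed when $T$ changes, and so does $\rho_I$. A longer round therefore gets no credit for containing more transactions.

Traffic is *$\beta$-balanced* if $\sup\rho_I\le\beta\inf\rho_I$ for every $I$. It is *steady* if $\beta=1$, which is the case simulated in [1].

A transaction emitted at time $t$ has *slack* $z=T-t$. A builder includes it exactly when its latency is at most $z$. For $\theta\in(0,1]$, we call the reception *$\theta$-prompt* if the latency is at most $\theta z$.

### 2.2 Mechanisms and welfare

A profile $\mathbf s=(s_1,\dots,s_K)$ lists the builders' regions. Its welfare $W_T(\mathbf s)$ is the expected value of the transactions that some builder includes. Let $M_I(\mathbf s)$ be the smallest of the builders' latencies from $I$, and put

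$$G_I(x):=\int_{\max\{0,1-x\}}^1\rho_I(v)\,dv .$$

Then

$$W_T(\mathbf s)=\sum_{I}\Lambda_I\Big(1-\mathbb E\,G_I\big(M_I(\mathbf s)/T\big)\Big).\tag{1}$$

In particular, $W_{\theta T}(\mathbf s)$ is the value received $\theta$-promptly in a round of duration $T$.

A mechanism has finitely many players, who simultaneously choose a region and a message. The messages determine who builds. The *record* of a round lists the value and emission time of each included transaction and its arrival times at the builders. The mechanism is *location-blind* if payments depend only on the messages and the record. It sees neither the builders' regions nor the source of a transaction.

As in [1], a transaction's fee equals its value and transfers do not affect welfare. Our mechanisms never pay out more than the fee, and the protocol keeps or burns the rest.

### 2.3 Equilibrium and planner benchmarks

With a *fixed builder set*, there are $K$ players and all of them build. The benchmark is

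$$\mathrm{OPT}_\Delta(K):=\max_{\mathbf o\in\mathcal R^K}W_\Delta(\mathbf o).$$

With *open entry*, building in region $i$ costs $\lambda_i>0$, normalized in the same way as $\Lambda_I$. A builder's utility is its expected revenue minus this cost. Net welfare is

$$N_T(\mathbf s):=W_T(\mathbf s)-\sum_b\lambda_{s_b}.$$

The benchmark $\mathrm{OPT}^{\mathrm{net}}_\Delta$ is the maximum of $N_\Delta$ over profiles of all sizes.

Throughout, *equilibrium* means pure Nash equilibrium.

**Definition 1 (Matching the planner).** A mechanism *matches the planner at stretch $c$* if, with $T=c\Delta$, it has an equilibrium and every equilibrium $\mathbf s$ satisfies

- $W_T(\mathbf s)\ge\mathrm{OPT}_\Delta(K)$ for a fixed builder set, or
- $N_T(\mathbf s)\ge\mathrm{OPT}^{\mathrm{net}}_\Delta$ under open entry.

## 3 Equilibrium and Efficiency with a Fixed Builder Set

We first show that counting inclusions is not enough. We then introduce a rule that also uses timing, and prove that it matches the planner. Omitted proofs are in Appendix A.

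### 3.1 Rules that only count inclusions

Suppose that $n$ builders include a transaction. A *count-based* rule pays a fraction $f(n)$ of the fee to each of them and a fraction $g(n)$ to every other builder, where $f(1)>g(0)=0$. Examples are equal splitting, Gairing's rule, paying only a sole includer, and sharing every fee among all builders.

**Proposition 2 (Counting fails at every stretch).** For every count-based rule and every $T$, there is an instance with two builders, steady traffic and deterministic latencies in which some equilibrium satisfies

$$W_T(\mathbf s)\le\tfrac{13}{16}\,\mathrm{OPT}_\Delta(2)\qquad\text{for all }\Delta>0.$$

**Interpretation.** The failure occurs even when each builder's utility is proportional to welfare. A builder halfway between two sources covers half of each and gains nothing by moving. Its presence also makes both sources unattractive to the other builder.

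### 3.2 Two-tier pooling

**Definition 3 (Two-tier pooling).** Fix $\theta\in(0,1)$. Each included transaction contributes half of its fee to a pool. It contributes the other half if some builder receives it $\theta$-promptly. The pool is divided equally among the $K$ builders.

Every builder's utility is therefore $\Phi(\mathbf s)/K$, where

$$\Phi(\mathbf s):=\tfrac12\big(W_T(\mathbf s)+W_{\theta T}(\mathbf s)\big).$$

**Proposition 4 (Basic properties).** Under two-tier pooling, an equilibrium exists and every sequence of strict better responses terminates. All builders have equal utility. Every equilibrium satisfies $W_T(\mathbf s)\ge\frac13\mathrm{OPT}_T(K)$.

The last bound compares with a planner that has the same round duration. It is weaker than the bound of $\frac12$ for equal splitting. In return, the rule has a guarantee that equal splitting lacks at every stretch.

### 3.3 Matching the planner

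Assume that traffic is $\beta$-balanced and that $\mathbb E D_{I\to i}\le\kappa\,d(I,i)$ for all $I$ and $i$, where $1\le\kappa<1+\frac1{2\beta}$. Set

$$\theta:=\frac{1/\beta-2(\kappa-1)}{1+2\kappa},\qquad 
\sigma:=\frac12\Big(1+\frac1\theta\Big),\qquad 
c:=\beta\max\Big\{\frac52\sigma\kappa,\ \sigma\kappa+\frac1\theta\Big\}.\tag{2}$$

Scale time so that $T=1$, and fix profiles $\mathbf s,\mathbf o\in\mathcal R^K$. For each index $k$, let $\nu(k)$ be a builder of $\mathbf s$ nearest to $o_k$, and let $\delta_k:=d(o_k,s_{\nu(k)})$. Call $k$ *near* if $\delta_k\le\theta$ and *far* otherwise. We test the deviation of builder $b$ to region $o_k$ with a weight $w_{bk}$.

**Lemma 5 (Deviation weights).** There are weights $w_{bk}\ge0$ such that:

1. $\sum_k w_{bk}\le1$ for every $b$;
2. $\sum_b w_{bk}$ equals $\frac12$ if $k$ is near and $1$ if $k$ is far;
3. if $k$ is near, then $w_{\nu(k)k'}=0$ for all $k'\ne k$.

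For a source $I$, draw independent latencies $D_b$ to the regions $s_b$ and $D'_k$ to the regions $o_k$. Write $M:=\min_bD_b$ and $M_{-b}:=\min_{b'\ne b}D_{b'}$, with $\min\emptyset=\infty$. Define

$$\psi_I(x):=\tfrac12G_I(x)+\tfrac12G_I(x/\theta),\qquad 
Z_I:=\sum_{b,k}w_{bk}\Big[\psi_I\big(\min\{M_{-b},D'_k\}\big)-\psi_I(M)\Big].$$

**Lemma 6 (Source-level inequality).** For every source $I$, with $a_I:=\min_kd(I,o_k)$,

$$\mathbb E Z_I\le G_I(c\,a_I)-\mathbb E\,G_I(M).$$

The right-hand side compares a lower bound on the planner's loss in the short round with the builders' loss in the long round. Both terms have coefficient one, which is what makes the next theorem exact.

**Theorem 7 (Fixed builder set).** Suppose that traffic is $\beta$-balanced and $\mathbb E D_{I\to i}\le\kappa\,d(I,i)$, with $1\le\kappa<1+\frac1{2\beta}$. Let $\theta$ and $c$ be as in (2). For every $K$, two-tier pooling matches the planner at stretch $c$.

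In particular, for steady traffic and deterministic latencies, $\theta=\frac13$ and every equilibrium satisfies

$$W_{5\Delta}(\mathbf s)\ \ge\ \mathrm{OPT}_\Delta(K).$$

*Proof.* An equilibrium exists by Proposition 4. Let $\mathbf s$ be any equilibrium, and let $\mathbf o$ be optimal for $\Delta=1/c$. By (1),

$$\Phi(\mathbf s)=\sum_I\Lambda_I\big(1-\mathbb E\psi_I(M_I(\mathbf s))\big).$$

No deviation increases $\Phi$, so

$$0\le\sum_{b,k}w_{bk}\big[\Phi(\mathbf s)-\Phi(o_k,\mathbf s_{-b})\big]=\sum_I\Lambda_I\,\mathbb EZ_I .$$

By Lemma 6, (1) and $M_I(\mathbf o)\ge a_I$, the last sum is at most $W_1(\mathbf s)-W_{1/c}(\mathbf o)$. ∎

For steady traffic, (2) gives $c=5\kappa/(3-2\kappa)$. This is below $7$ when mean latencies exceed the metric by at most $10\%$. For deterministic latencies, it gives $c=\beta(1+9\beta)/2$.

**Proposition 8 (Tightness for the rule).** For every $c\in[1,5)$, there is an instance with steady traffic and deterministic latencies on which two-tier pooling with $\theta=\frac13$ does not match the planner at stretch $c$.

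**Remark 9 (One checkpoint suffices for steady traffic).** Under steady traffic, the value received by time $\theta T$ equals $\theta W_{\theta T}$. Pool the whole fee of those transactions, and a fraction $\theta/(1+\theta)$ of every other included fee. The expected pool is proportional to $\Phi$, so the equilibria are unchanged and no emission timestamps are needed. For $\theta=\frac13$, the protocol pools the full fee for arrivals in the first third of the round and a quarter of the fee afterwards.

## 4 Equilibrium and Efficiency with Open Entry

Open entry makes equal splitting much worse. With one region, a source of value $1$ in it and cost $1/n$, there is an equilibrium with $n$ builders and zero net welfare. The planner obtains $1-1/n$. We now design a mechanism that uses competition among entrants to guide placement.

### 4.1 The window auction

**Definition 10 (Window auction).** Fix $\theta\in(0,1]$. The protocol offers more than $\sum_I\Lambda_I/\min_i\lambda_i$ ordered seats. Each seat has at least two candidates of its own. Every candidate either abstains, or chooses a region and bids a *window* $\tau\in[0,T]$.

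Seats are awarded in order. A bid is valid if it is at least the window of the last filled seat, if there is one. The smallest valid bid wins, with ties broken in a fixed order, and a seat without a valid bid stays empty. Only winners build and incur costs.

Each included transaction is assigned to the first builder, in seat order, that includes it. That builder receives the fee if the slack is at most its window and its reception is $\theta$-prompt. Otherwise no builder is paid.

A builder thus gains precedence by accepting payment only for the last part of the round. Number the builders $1,\dots,K$ in seat order, with windows $\tau_1\le\dots\le\tau_K$, and set $\tau_{K+1}:=T$. Let $P_b(i,\tau)$ be the expected revenue of a builder in region $i$ with window $\tau$ that is seated directly behind builders $1,\dots,b-1$.

**Lemma 11 (Auction equilibria).** The window auction has an equilibrium. Every equilibrium satisfies

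$$P_b(s_b,\tau_b)=\lambda_{s_b}\quad(b\le K),\qquad 
P_b(i,\tau_b)\le\lambda_i\quad(b\le K+1,\ i\in\mathcal R).\tag{3}$$

Call a transaction *free* if it is included but no builder is paid for it. By (3), revenues equal costs. Hence net welfare in equilibrium equals the expected value of the free transactions.

### 4.2 Net welfare and concentration

**Theorem 12 (Open entry).** For arbitrary positive regional costs, the following hold.

(a) If traffic is steady and latencies are deterministic, the window auction with $\theta=1$ matches the planner at stretch $2$.

(b) Let traffic be arbitrary, let $\kappa\ge1$, and suppose that $\Pr[D_{I\to i}>\kappa\,d(I,i)]\le\eta$ for all $I$ and $i$. With $\theta=1/(3\kappa)$ and $T=3\kappa\Delta$, every equilibrium $\mathbf s$ and every profile $\mathbf o$ satisfy

$$N_T(\mathbf s)\ge N_\Delta(\mathbf o)-\eta\,W_\Delta(\mathbf o).$$

In particular, for deterministic latencies, the auction matches the planner at stretch $3$.

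For a planner's region, the proof shows that the value it covers is either delivered free in equilibrium, or is too small in total to pay that region's cost.

**Corollary 13 (Coverage, equality and dispersion).** Assume case (a), or case (b) with $\eta=0$, and suppose that all costs are equal. In every equilibrium with $K\ge1$ builders:

- $W_T(\mathbf s)\ge\mathrm{OPT}_\Delta(K)$;
- all builders have the same expected revenue;
- no two builders share a region.

**Interpretation.** In the simulations of [1], geographic spread and equal rewards pull in opposite directions. Here the Herfindahl–Hirschman indices of revenue and of location both take their minimum value $1/K$, and coverage matches the short-round planner.

The market determines $K$ in Corollary 13. A protocol that wants a particular number of builders can impose it on average through an entry fee.

**Corollary 14 (A target number of builders).** Assume case (a), or case (b) with $\eta=0$. Suppose that a builder's only cost is an entry fee set by the protocol, and that an equilibrium of the auction is played in each of $n$ epochs. For every target $K$, the fee can be adjusted using only past builder counts so that

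$$\frac1n\sum_{t=1}^nK_t\le K+O(n^{-1/2}),\qquad
\frac1n\sum_{t=1}^nW_T(\mathbf s^t)\ge\mathrm{OPT}_\Delta(K)-O(n^{-1/2}).$$

Here $\mathbf s^t$ is the profile in epoch $t$ and $K_t$ is its size. The constants depend on $K$, $|\mathcal R|$ and $\sum_I\Lambda_I$.

## 5 Limits of Location-Blind Mechanisms

A unilateral deviation exposes only one new region to the mechanism. We use this fact to hide a good placement among regions that look ordinary one at a time.

All instances in this section have deterministic latencies, total value $1$, a common emission density $\rho$ and, under open entry, a common cost $\lambda$. The mechanism may be randomized and may be tailored to $T$, $\rho$ and $\lambda$. We require only that it be location-blind and have an equilibrium on every such instance.

**Lemma 15 (Hidden placement).** Fix such a mechanism, an integer $m\ge2$ and $u>0$. There is an instance in which every source–region distance is $u$ or $3u$, and:

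1. some $m$ regions together have every source within distance $u$;
2. in some equilibrium, any $n$ builders together have at most $1-(1-1/m)^n$ of the value within distance $u$.

**Theorem 16 (Necessary stretch).** Let $T=c\Delta$ with $c\ge1$. For every mechanism as above, the following hold.

(a) If $c<3$, there is an emission density for which:

- with $K\ge2$ fixed builders, some instance has an equilibrium with $W_T(\mathbf s)\le\big(1-(1-1/K)^K\big)\mathrm{OPT}_\Delta(K)$;
- with open entry and any integer $m\ge2$, some instance has $\mathrm{OPT}^{\mathrm{net}}_\Delta>0$ and an equilibrium with $N_T(\mathbf s)\le\frac1m\mathrm{OPT}^{\mathrm{net}}_\Delta$.

(b) With steady traffic, matching the planner on all instances requires $c\ge1+2(1-1/K)^K$ for $K\ge2$ fixed builders, and $c\ge1+2/e$ under open entry.

**Interpretation.** For open entry, arbitrary traffic and deterministic latencies, Theorems 12 and 16 give a sharp threshold. The fraction of the planner's net welfare that a location-blind mechanism can guarantee is $0$ at every stretch below $3$, and $1$ at stretch $3$.

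## 6 Discussion

### 6.1 Implications for protocol design

Round duration and rewards should be designed together. In Theorem 7 and Theorem 12(b), the long deadline decides inclusion while a stricter one steers builders. Neither rule needs location proofs or a map of the sources.

Under two-tier pooling, all builders have the same objective. An equilibrium among operators who each control several builders is therefore also an equilibrium in our sense, and Theorem 7 applies to it.

The model also accommodates the quorum delays of [3] when attesters have fixed locations and the delays are deterministic. If region $i$ needs time $q_i$ to reach a quorum, replace it by a new point attached to $i$ at distance $q_i$. The result is again a metric, with arrival measured at the quorum. This is one natural reason for sources to lie outside the builder regions.

### 6.2 Future work

For steady traffic and deterministic latencies, the optimal stretch remains open. With open entry it lies between $1+2/e$ and $2$. Centralized facility-location algorithms have recently reached the corresponding factor $1+2/e$ [21], and we do not know whether a location-blind mechanism can do so. We also do not know whether a constant stretch suffices for arbitrary traffic with exactly $K$ builders in every round.

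### 6.3 Scope and limitations

First, the planner we match has a shorter round. Longer rounds delay confirmation, and the welfare measure of [1] does not count this cost. As in [1], blocks have no capacity limit, missed transactions expire, and one inclusion is enough.

Second, the guarantees concern pure equilibria. With $K$ distant sources of equal value, each in its own region, uniform mixing is a mixed equilibrium of two-tier pooling. It covers only $1-(1-1/K)^K$ of the value.

Third, the rules rely on trustworthy timing. Remark 9 needs one extra checkpoint, Theorem 12(a) needs emission times, and the general rules need both emission and arrival times. The latency assumptions require a floor comparable to typical delays, so the lognormal latencies simulated in [1] would have to be truncated from below.

Finally, the auction assumes that candidates compete and that builders include what they receive. We do not claim that it resists collusion.

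## 7 Conclusion

On metric networks, the coverage lost to uncoordinated builder placement can be recovered with a constant factor in round duration. For deterministic latencies and pure equilibria, factor $5$ suffices for a fixed builder set with steady traffic. With open entry, factor $2$ suffices for steady traffic, and factor $3$ is sufficient and necessary for arbitrary traffic. The protocol never needs to learn where any builder is.

## A Omitted Proofs

### Proof of Proposition 2

Put $\varphi:=(f(2)-g(1))/f(1)$. From a builder's utility, subtract $g(1)$ times the value that the other builder includes, and divide by $f(1)$. This does not change best responses. The builder now earns $1$ per unit of value that it includes alone, and $\varphi$ per unit that both include.

*Case $\varphi\ge\frac14$.* Take two regions at distance $T$, containing sources of values $1$ and $\frac14$. Placing both builders in the first region is an equilibrium, since $\varphi\ge\frac14$. Its welfare is $1$, while the planner obtains $\frac54$ for every $\Delta$. The ratio is $\frac45<\frac{13}{16}$.

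*Case $\varphi<\frac14$.* Take regions at positions $0$, $T/2$, $T$ and $2T$ on a line. Put sources of value $1$ at $0$ and at $T$, and a source of value $\frac58$ at $2T$. Place the builders at $T/2$ and $2T$.

The first builder earns $1$. It would earn $1$ at $0$ or $T$, and $\frac58\varphi$ at $2T$. The second earns $\frac58$. It would earn $(1+\varphi)/2<\frac58$ at $0$ or $T$, and $\varphi$ at $T/2$. The profile is therefore an equilibrium with welfare $\frac{13}8$, while the planner obtains at least $2$ for every $\Delta$. ∎

### Proof of Proposition 4

All builders have utility $\Phi/K$, which is thus an exact potential on a finite set of profiles. This proves existence, termination and equality of utilities.

Let $\mathbf s$ be an equilibrium and let $\mathbf o\in\mathcal R^K$. For any duration $U$, the function $W_U$ is a monotone submodular function of the set of builders. Writing $+$ for adding builders, we get

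$$\begin{aligned}
\sum_b\big[W_U(o_b,\mathbf s_{-b})-W_U(\mathbf s)\big]
&\ge\sum_b\big[W_U(\mathbf s+o_b)-W_U(\mathbf s)\big]-\sum_b\big[W_U(\mathbf s)-W_U(\mathbf s_{-b})\big]\\
&\ge W_U(\mathbf s+\mathbf o)-2W_U(\mathbf s).
\end{aligned}$$

Add these inequalities for $U=T$ and $U=\theta T$. The left-hand sides sum to at most zero in equilibrium. Hence

$$0\ge W_T(\mathbf o)-2W_T(\mathbf s)-W_{\theta T}(\mathbf s)\ge W_T(\mathbf o)-3W_T(\mathbf s).\qquad∎$$

### Proof of Lemma 5

Let $n_b$ be the number of near indices $k$ with $\nu(k)=b$, and let $F$ be the number of far indices. If $n_b=1$, give weight $\frac12$ to the pair of $b$ and its near index, and no other weight to $b$. If $n_b\ge2$, give $b$ no weight.

The indices not yet served need total weight $F+\frac12\sum_{b:n_b\ge2}n_b$. Since $F+\sum_bn_b=K$, the number of builders with $n_b=0$ is

$$F+\sum_{b:n_b\ge2}(n_b-1)\ \ge\ F+\frac12\sum_{b:n_b\ge2}n_b .$$

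Spread the weight of each remaining index evenly over these builders. All three properties follow. ∎

### Proof of Lemma 6

We drop the subscript $I$. Let $\ell:=\inf\rho>0$ and $h:=\beta\ell$. We use the following facts.

- $G$ is nondecreasing and $h$-Lipschitz, with $G(0)=0$.
- $G(x)\ge\ell x$ on $[0,1]$, and $G(x)=1$ for $x\ge1$.
- $\psi$ is nondecreasing and $h\sigma$-Lipschitz, with $\psi(0)=0$ and $G\le\psi\le1$.

Here $0<\theta\le\frac13$ and $\sigma\ge2$.

**Step 1: Sources that the planner cannot reach.** Let $b^*$ be a builder attaining $M$. For $b\ne b^*$ we have $M_{-b}=M$, so the terms of $Z$ with index $b$ are nonpositive. The terms with index $b^*$ have total weight at most $1$. Therefore

$$Z\le1-\psi(M)\le1-G(M).$$

This proves the lemma if $ca\ge1$.

Now assume $ca<1$. Then $G(ca)\ge\ell ca$, so by (2) it suffices to show

$$\mathbb E\big[Z+G(M)\big]\le h\,a\max\Big\{\frac52\sigma\kappa,\ \sigma\kappa+\frac1\theta\Big\}.\tag{4}$$

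Fix $k$ with $d(I,o_k)=a$. The latency assumptions and the triangle inequality give

$$M\ge\delta_k-a,\qquad \mathbb ED'_k\le\kappa a,\qquad \mathbb ED_{\nu(k)}\le\kappa(\delta_k+a).\tag{5}$$

The terms of $Z$ with index $k$ sum to at most $\big(\sum_bw_{bk}\big)\big(\psi(D'_k)-\psi(M)\big)$.

**Step 2: The index $k$ is far.** As in Step 1, the terms with indices $k'\ne k$ sum to at most $1-\psi(M)$. Thus

$$Z+G(M)\le\psi(D'_k)+1-2\psi(M)+G(M)=\psi(D'_k)+1-G(M/\theta).$$

Since $M>\theta-a$, we have $1-G(M/\theta)\le ha/\theta$. Also $\mathbb E\psi(D'_k)\le h\sigma\kappa a$. This proves (4).

**Step 3: The index $k$ is near.** The terms with indices $k'\ne k$ now sum to at most $\psi(D_{\nu(k)})-\psi(M)$. Indeed, only terms with $b=b^*$ can be positive. If $b^*=\nu(k)$, their weights vanish by property 3 of Lemma 5. Otherwise $M_{-b^*}\le D_{\nu(k)}$, and their total weight is at most $1$.

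The Lipschitz bound on $\psi$ then gives

$$Z+G(M)\le\tfrac12h\sigma D'_k+h\sigma D_{\nu(k)}+H(M),\qquad 
H(x):=G(x)-h\sigma x-\tfrac12\psi(x).$$

The function $H$ is nonincreasing, because $G$ is $h$-Lipschitz, $\sigma\ge1$ and $\psi$ is nondecreasing. For $0\le x\le\theta$,

$$H(x)=\tfrac34G(x)-\tfrac14G(x/\theta)-h\sigma x\le hx\Big(\frac34-\frac1{4\beta\theta}-\sigma\Big)=-h\sigma\kappa x .$$

The last equality is equivalent to $(1+2\kappa)\theta=1/\beta-2(\kappa-1)$, which is the definition of $\theta$.

Take $x=\max\{0,\delta_k-a\}$. Then $x\le\theta$ and $x\le M$, so $H(M)\le-h\sigma\kappa(\delta_k-a)$. With (5), we obtain

$$\mathbb E\big[Z+G(M)\big]\le h\sigma\kappa\Big(\frac a2+(\delta_k+a)-(\delta_k-a)\Big)=\frac52h\sigma\kappa a .$$

This proves (4). ∎

### Proof of Proposition 8

Arya et al. [9] show that, for every $c<5$, some metric $k$-median instance has a solution that no single swap improves and whose cost exceeds $c$ times the optimum.

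Use its facilities as regions and its clients as unit-value sources, and let $K=k$. Scale the metric so that all distances are at most $T/5$. For every duration $U\ge T/5$, we then have $W_U=|\mathcal I|-\mathrm{cost}/U$, where cost is the $k$-median objective. Hence the locally optimal solution $\mathbf s$ is an equilibrium. An optimal solution $\mathbf o$ satisfies

$$W_{T/c}(\mathbf o)-W_T(\mathbf s)=\frac{\mathrm{cost}(\mathbf s)-c\cdot\mathrm{cost}(\mathbf o)}{T}>0 .\qquad∎$$

### Proof of Lemma 11

A candidate's utility does not depend on later seats. The function $P_b(i,\tau)$ is continuous and nondecreasing in $\tau$, vanishes at $\tau=0$, and is nonincreasing in $b$. Set $\tau_0:=0$ and

$$\pi_b(\tau):=\max_i\big(P_b(i,\tau)-\lambda_i\big).$$

We have $\pi_1(\tau_0)<0$. For $b>1$, the inequality $\pi_{b-1}(\tau_{b-1})\le0$ implies $\pi_b(\tau_{b-1})\le0$.

*Existence.* Fill the seats in order. If $\pi_b(T)\le0$, all remaining candidates abstain. Otherwise choose $\tau_b\ge\tau_{b-1}$ with $\pi_b(\tau_b)=0$. Let every candidate for the seat bid $\tau_b$ and choose a maximizing region.

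All utilities are zero. A deviator can win a filled seat only with a window of at most $\tau_b$, which is not profitable. Winning an empty seat is not profitable either.

*Characterization.* Consider any equilibrium. We show $\pi_b(\tau_b)\le0$ for $b\le K$ by induction. If $\tau_b=\tau_{b-1}$, this follows from the first paragraph. Otherwise a losing candidate could win the seat with any window in $[\tau_{b-1},\tau_b)$ and any region. So $\pi_b\le0$ on that interval, and by continuity at $\tau_b$. The winner could abstain, so its revenue equals its cost.

Total revenue is at most $\sum_I\Lambda_I$, so some seat is empty. A candidate for that seat could win with window $T$ in any region $i$ and earn at least $P_{K+1}(i,T)$. Hence $P_{K+1}(i,T)\le\lambda_i$. ∎

### Proof of Theorem 12(a)

Scale time so that $T=1$. Put $m_I^b:=\min_{b'<b}d(I,s_{b'})$ and $x_+:=\max\{x,0\}$. Slack is uniform on $[0,1]$, so

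$$P_b(i,\tau)=\sum_I\Lambda_I\big(\min\{\tau,m_I^b\}-d(I,i)\big)_+ .$$

Define

$$\alpha_I:=\min\Big\{1,\ \min_{b\le K}\max\{\tau_b,d(I,s_b)\}\Big\}.$$

**Step 1: Free value.** A transaction from $I$ with slack $z>\alpha_I$ is included by a builder whose window is smaller than $z$. The first builder that includes it has a window no larger, so the transaction is free. Hence

$$N_1(\mathbf s)\ge\sum_I\Lambda_I(1-\alpha_I).\tag{6}$$

**Step 2: One region.** Fix a region $i$ and a nonempty set $C$ of sources. Write $d_I:=d(I,i)$ and $L:=\sum_{I\in C}\Lambda_I$.

For $I\in C$, let $b\le K+1$ be the first index with $\tau_b\ge\alpha_I$. All earlier builders have windows smaller than $\alpha_I$. If $\alpha_J\ge\alpha_I$, the definition of $\alpha_J$ therefore gives $m_J^b\ge\alpha_I$. This applies in particular to $J=I$. For the other sources $J$, the triangle inequality then gives $m_J^b\ge\alpha_I-d_I-d_J$. By (3),

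$$\lambda_i\ge P_b(i,\alpha_I)\ge\sum_{J\in C}\Lambda_J\Big(\alpha_I-d_J-\mathbf 1\{\alpha_J<\alpha_I\}(d_I+d_J)\Big).$$

Average over $I\in C$ with weights $\Lambda_I/L$. Each unordered pair activates the indicator at most once, so the indicator terms total at most

$$\frac1{2L}\sum_{I,J\in C}\Lambda_I\Lambda_J(d_I+d_J)=\sum_{I\in C}\Lambda_Id_I .$$

Therefore

$$\lambda_i\ge\sum_{I\in C}\Lambda_I(\alpha_I-2d_I).\tag{7}$$

**Step 3: The planner.** Given $\mathbf o$, assign each source within distance $\frac12$ of $\mathbf o$ to a nearest region $o_k$. Let $C_k$ be the set assigned to $o_k$. By (7) and (6),

$$W_{1/2}(\mathbf o)=\sum_k\sum_{I\in C_k}\Lambda_I\big(1-2d(I,o_k)\big)\le\sum_k\lambda_{o_k}+\sum_I\Lambda_I(1-\alpha_I)\le\sum_k\lambda_{o_k}+N_1(\mathbf s).\qquad∎$$

### Proof of Theorem 12(b)

For each transaction in the round of duration $T$, draw additional independent latencies $D'_k$ to the regions $o_k$. Call a transaction with slack $z$ a *planner transaction* if $D'_k\le\theta z$ for some $k$, and attach it to the first such $k$. Since $\Delta=\theta T$, planner transactions have expected value $W_\Delta(\mathbf o)$.

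Let $b(k)$ be the first builder $b$ with $d(s_b,o_k)\le2\theta\tau_b$, and let $b(k):=K+1$ if there is none. A transaction from $I$ attached to $k$ is *delayed* if $b(k)\le K$ and its latency to builder $b(k)$ exceeds $\kappa\,d(I,s_{b(k)})$. By independence, delayed transactions have expected value at most $\eta W_\Delta(\mathbf o)$.

Consider a transaction from $I$ with slack $z$ that is attached to $k$ and is neither delayed nor free. It satisfies $d(I,o_k)\le D'_k\le\theta z$. We establish two facts.

*No builder before $b(k)$ includes it.* This is clear if nobody includes it. Otherwise the first builder $b$ that includes it is paid, because the transaction is not free. Then $d(I,s_b)\le\theta z$ and $z\le\tau_b$. So $d(s_b,o_k)\le2\theta\tau_b$, which gives $b\ge b(k)$.

*Its slack is at most $\tau_{b(k)}$.* Suppose that $z>\tau_{b(k)}$. Then $b(k)\le K$, and

$$d(I,s_{b(k)})\le\theta z+2\theta\tau_{b(k)}\le3\theta z .$$

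The transaction is not delayed, so its latency to $b(k)$ is at most $3\kappa\theta z=z$. Thus $b(k)$ is the first builder that includes it. The slack exceeds that builder's window, so the transaction is free, a contradiction.

By these two facts, the transaction would be paid to a builder in region $o_k$ with latency $D'_k$ and window $\tau_{b(k)}$, seated directly behind builders $1,\dots,b(k)-1$. By (3), all such transactions attached to $k$ have expected value at most

$$P_{b(k)}(o_k,\tau_{b(k)})\le\lambda_{o_k}.$$

Free transactions have expected value $N_T(\mathbf s)$. Adding the three kinds of planner transactions gives

$$W_\Delta(\mathbf o)\le\eta W_\Delta(\mathbf o)+N_T(\mathbf s)+\sum_k\lambda_{o_k}.\qquad∎$$

### Proof of Corollary 13

Apply Theorem 12 to an optimal profile of size $K$. The costs on the two sides cancel. Equality of revenues follows from (3).

Suppose that two builders share a region, and that the later one receives a transaction with slack $z$ promptly. The earlier one then has latency at most $\kappa\theta z\le z$, where $\kappa=\theta=1$ in case (a). So it also includes the transaction. The later builder therefore has zero revenue, contradicting (3). ∎

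### Proof of Corollary 14

Let $\varepsilon:=n^{-1/2}$, $\Lambda:=\sum_I\Lambda_I$ and $B:=\max\{K,|\mathcal R|\}$. In epoch $t$, charge the fee $p_t:=\varepsilon(1+Q_t)$, where

$$Q_1:=0,\qquad Q_{t+1}:=(Q_t+K_t-K)_+ .$$

Builders occupy distinct regions, so $|K_t-K|\le B$. Nobody enters when $Q_t\ge\Lambda/\varepsilon$. Hence

$$\sum_t(K_t-K)\le Q_{n+1}\le\Lambda/\varepsilon+B,$$

which is the first bound.

Summing $Q_{t+1}^2\le Q_t^2+2Q_t(K_t-K)+B^2$ over $t$ gives $\sum_tQ_t(K_t-K)\ge-nB^2/2$. By Theorem 12,

$$\sum_t\big(W_T(\mathbf s^t)-\mathrm{OPT}_\Delta(K)\big)\ge\sum_tp_t(K_t-K)\ge-\varepsilon n\big(B+B^2/2\big).\qquad∎$$

### Proof of Lemma 15

Let $p$ be the number of players. We build two instances, each with regions $1,\dots,p+m$ and one source for every $x\in\{1,\dots,m\}^{p+m}$. Each round has one transaction of value $1$. Its source is uniformly random, and its relative emission time is drawn independently from $\rho$.

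Distinct sources are at distance $2u$, and so are distinct regions. Any assignment of source–region distances in $\{u,3u\}$ then satisfies the triangle inequality.

In the first instance, let $d(x,i)=u$ if $x_i=1$, and $d(x,i)=3u$ otherwise. Take an equilibrium. Its players choose at most $p$ regions, counting the choices of players who do not build. After relabeling, none of them chooses a region in $\{1,\dots,m\}$.

In the second instance, change only the distances to these $m$ regions. For $i\le m$, let $d(x,i)=u$ if $x_1=i$, and $d(x,i)=3u$ otherwise. This instance has property 1.

Now take any set of regions that contains at most one of $1,\dots,m$. In both instances, the events "the source is at distance $u$ from region $i$", for $i$ in this set, are independent and have probability $1/m$. The record therefore has the same distribution in both instances, at the equilibrium profile and after every unilateral change of region and message.

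Costs also agree, so the profile is an equilibrium of the second instance. Independence gives property 2. ∎

### Proof of Theorem 16

We apply Lemma 15, with $m=K$ for a fixed builder set. Under open entry, the bounds below hold for every number $n$ of builders, so they also hold in expectation if this number is random.

**(a)** Choose $u$ with $T/3<u<T/c$, and let $\rho$ be uniform on $[0,1-cu/T]$. In the long round, every slack lies in $[cu,T]\subset[u,3u)$. A builder thus includes exactly the transactions from sources at distance $u$. In the short round, every slack is at least $u$.

The planner therefore covers value $1$ with $m$ builders, while $n$ equilibrium builders cover at most $1-(1-1/m)^n$. This proves the claim for a fixed builder set.

For open entry, set $\lambda:=\frac1m\big(1-\frac1m\big)$. The expression $1-(1-1/m)^n-n\lambda$ equals $0$ at $n=0$ and $1/m^2$ at $n=1$, and it does not increase afterwards. The planner's net welfare is at least $1-m\lambda=1/m$.

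**(b)** Set $u:=T/3$. With steady traffic, $n$ equilibrium builders have welfare at most

$$A_n:=\tfrac23\big(1-(1-1/m)^n\big).$$

The planner obtains at least $1-c/3$ with $m$ builders. We have $A_m<1-c/3$ whenever $c<1+2(1-1/m)^m$. This proves the claim for a fixed builder set.

For open entry, set $\lambda:=A_{m+1}-A_m$. The sequence $A_n$ is concave, so $A_n-n\lambda\le A_m-m\lambda$ for every $n$. Under the same condition on $c$, this is less than $1-c/3-m\lambda\le\mathrm{OPT}^{\mathrm{net}}_\Delta$. If $c<1+2/e$, the condition holds for all sufficiently large $m$. ∎
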